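# The Stability Limit of Linear Critics in Information Time

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoPPO (Zeng et al., 2026) discounts rewards and decays traces by accumulated entropy instead of token count. Its guarantees assume exact advantages. We determine exactly when the critic that estimates them is guaranteed to converge, for linear critics regressed on GAE returns under a fixed policy. Our main result is a formula for the worst-case growth factor of the critic error over all episodic tasks and features. It covers any compact set of per-transition discounts, trace parameters and positive loss weights with $\gamma\lambda<1$, and it gives a necessary and sufficient stability condition.

With equal token weights, arbitrary state-dependent traces are safe if and only if the constant discount is at most $\sqrt3/2$. At InfoPPO's published parameters, densities in $[\rho_-,1]$ are safe at all lengths if and only if $\rho_-\ge0.287\ldots$. Without such a floor, the worst-case factor grows as the square root of the token budget, and it lies between $3.55$ and $3.65$ at 10,000 tokens. For $\gamma<1$ and every unsafe range of densities, we construct a task on which accuracy tends to zero although the critic can represent the true value function. Weighting the loss by a suitable function of the preceding token's entropy restores stability. No positive function of the current token's entropy does.

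## 1 Introduction

Although discounting and trace decay are basic tools of reinforcement learning, they are hard to use when a language model is rewarded only after thousands of tokens. Zeng et al. (2026) address this by letting each token advance time by its normalized entropy $\rho_t$. Their method, InfoPPO, replaces $\gamma$ and $\lambda$ by $\gamma^{\rho_t}$ and $\lambda^{\rho_t}$, and its policy-improvement bound does not depend on the number of tokens. That bound concerns exact advantages, while the algorithm obtains its advantages from a learned critic. We ask how far the independence from token count extends to learning the critic.

In token time, on-policy learning with linear features is stable (Tsitsiklis and Van Roy, 1997). The reason is that a state is used as a bootstrap target no more heavily than it is fitted. Information time disturbs this balance. All tokens in a long predictable stretch bootstrap from the same few states, namely those that follow the next uncertain tokens. Each of those states still counts only once in the regression loss. Small examples have shown that state-dependent traces can cause divergence, but they do not say how much variation is tolerable.

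We answer this question exactly. For a given set of transition parameters, we compute the largest possible growth factor of the critic error. Each transition determines an interval of angles,

$$\big[\arccos(\gamma_t\lambda_t)-\arccos\gamma_t,\ \ \arccos(\gamma_t\lambda_t)+\arccos\gamma_t\big].$$

For a compact parameter set with $\gamma_t\lambda_t<1$, equally weighted linear critics converge on every episodic task if and only if these intervals share a point.

At the published setting $\gamma=0.999$, $\lambda=0.99$, a safe range of densities that includes $1$ must therefore stay within a factor $3.5$ of token time. For unrestricted densities we find the growth rate in the token budget, including its leading constant. We then show that the instability can make the actor abandon the correct answer, and we identify loss weights that remove it. These are worst-case statements about linear critics. Zeng et al. do not print their critic loss, so we analyze the usual PPO choice, squared regression on the GAE return. We make no claim that their reported neural runs were unstable.

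## 2 Related Works

**Credit Assignment for Language Models.** PPO (Schulman et al., 2017) usually estimates advantages by GAE (Schulman et al., 2015). The concentration of entropy on a minority of tokens (Wang et al., 2025) suggests bootstrapping unevenly along a response. InfoPPO does so through entropy, and Gong et al. (2026) do so through segments. Other recipes fit the critic to Monte Carlo returns and use $\lambda<1$ only for the actor (Qi et al., 2026). Such critics do not bootstrap, so the instability studied here does not affect them.

**Temporal-Difference Learning with Variable Parameters.** Tsitsiklis and Van Roy (1997) proved the contraction factor $\gamma(1-\lambda)/(1-\gamma\lambda)$ for constant parameters. White (2017) treated on-policy learning with transition-dependent discounts and constant $\lambda$. Divergence under state-dependent $\lambda$ is known from two-state examples of Yu at $\gamma=0.95$ (reported by Ghiassian et al., 2017) and of Mahmood (2017) at $\gamma=0.99$. Our constructions use the same concentration of bootstrap weight.

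Emphatic TD (Sutton et al., 2016) and Preferential TD (Anand and Precup, 2021) restore stability by reweighting. The weight recommended in Section 4.5 is that of Preferential TD multiplied by the local discount. What we add is the exact worst-case factor and the resulting necessary and sufficient condition, which to our knowledge were not known. The proof uses the storage functions of Willems (1972).

## 3 Preliminaries

**Token MDP and Information Time.** There are finitely many prompts and tokens, and the state $s_t$ is the current prefix. A response ends after $T\le N$ tokens with reward $R\in[0,1]$. Under a policy $\pi$, the information density is $\rho_t=\mathcal H(\pi(\cdot|s_t))/\mathcal H_{\max}\in[0,1]$. InfoPPO uses $\gamma_t=\gamma^{\rho_t}$ and $\lambda_t=\lambda^{\rho_t}$, where we take $0<\gamma\le1$ and $0<\lambda<1$. The value function is
$$V^\pi(s_t)=\mathbb E[\gamma_t\cdots\gamma_{T-1}R\mid s_t].$$

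**Advantage Estimation.** Given a critic $V$, set $V(s_T)=R$, $\hat A_T=0$, and
$$\hat A_t=\gamma_tV(s_{t+1})-V(s_t)+\gamma_t\lambda_t\hat A_{t+1}.$$
The GAE return $G_t=V(s_t)+\hat A_t$ then satisfies

$$G_t=q_tV(s_{t+1})+g_tG_{t+1},\qquad q_t=\gamma_t(1-\lambda_t),\qquad g_t=\gamma_t\lambda_t. \tag{1}$$

**Transition Types.** More generally, let the transition $s_t\to s_{t+1}$ have a *type*
$$x_t=(\gamma_t,\lambda_t,m_t)\in\mathcal X\subseteq[0,1]^2\times(0,\infty).$$
Here $m_t$ is the loss weight of the state that the transition enters. Each prompt has a dummy type $x_{-1}\in\mathcal X$ that supplies its weight. We write $\gamma_x,\lambda_x,m_x,q_x,g_x$ for the quantities attached to a type $x$. InfoPPO with equal weights and densities in $\mathcal R$ has the type set
$$\mathcal X_{\mathcal R}=\{(\gamma^\rho,\lambda^\rho,1):\rho\in\mathcal R\}.$$

**Critic Update.** Let $\mathcal F$ be a linear space of functions on the reachable nonterminal states. The critic is updated by

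$$V_{k+1}=\arg\min_{V\in\mathcal F}\ \mathbb E_\pi\sum_{t<T}m_{t-1}\big(V(s_t)-G_t[V_k]\big)^2. \tag{2}$$

For a function $e$ on nonterminal states, put $v_t=e(s_t)$ and

$$v_T=u_T=0,\qquad u_t=q_tv_{t+1}+g_tu_{t+1}. \tag{3}$$

Define $(Ke)(s_t)=\mathbb E[u_t\mid s_t]$. The matrix $K$ is nonnegative, with row sums at most one. Let $\Pi$ be the orthogonal projection onto $\mathcal F$ for the inner product
$$\langle e,e'\rangle=\mathbb E\sum_{t<T}m_{t-1}e(s_t)e'(s_t).$$
Backward induction in (1) gives $\mathbb E[G_t[V^\pi]\mid s_t]=V^\pi(s_t)$. Hence (2) reads

$$V_{k+1}=\Pi\big(V^\pi+K(V_k-V^\pi)\big). \tag{4}$$

## 4 Methodology

We first reduce the worst case over tasks and features to an inequality about a single sequence, which we then solve exactly. We next specialize to information time and study the token budget, the effect on the actor, and the choice of loss weights.

### 4.1 Worst-Case Critic Gain

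An *instance* consists of a task, a fixed policy, an assignment of types from $\mathcal X$, and a feature space $\mathcal F$. Its *gain* is the spectral radius of $\Pi K$ on $\mathcal F$. Let $W_N(\mathcal X)$ be the supremum of the gain over instances with token budget $N$, and let $W(\mathcal X)=\sup_NW_N(\mathcal X)$. We call $\mathcal X$ *safe* if (2) converges on every instance from every initialization.

For a type sequence $\mathbf x=(x_{-1},\dots,x_{T-1})$, with $u$ given by (3), define

$$\omega(\mathbf x)=\max_{v\in\mathbb R^T\setminus\{0\}}\frac{\sum_{t<T}m_{t-1}v_tu_t}{\sum_{t<T}m_{t-1}v_t^2}. \tag{5}$$

**Lemma 4.1 (Reduction to One Sequence).** *Let $\bar\omega$ be the largest $\omega(\mathbf x)$ over the responses of an instance. Any two runs of (2) satisfy*
$$\|V_k-V_k'\|\le2\bar\omega^k\|V_0-V_0'\|.$$
*Conversely, for every $\mathbf x$ there is a one-feature instance on which each update multiplies $V_k-V'_k$ by exactly $\omega(\mathbf x)$. Thus $W_N$ is the supremum of $\omega(\mathbf x)$ over sequences with $T\le N$.*

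Appendix A.1 gives the proof. In the converse, all responses produce identical regression data, so the same behavior occurs at every batch size.

### 4.2 The Exact Stability Region

**Theorem 4.2 (Exact Gain).** *Let $\mathcal X$ be compact, with $g_x<1$ for all $x$ and $q_x>0$ for some $x$. Then*

$$W(\mathcal X)=\min_{\sigma>0}\ \max_{x\in\mathcal X}\ \frac{\sigma q_x^2/m_x+q_xg_x+m_x/(4\sigma)}{1-g_x^2}. \tag{6}$$

For a single type, (6) equals $q/(1-g)$, the constant of Tsitsiklis and Van Roy. With several types, one value of $\sigma$ must serve them all, and the gain can exceed one.

**Theorem 4.3 (Stability Criterion).** *Under the assumptions of Theorem 4.2, let $\alpha_x=\arccos\gamma_x$ and $\vartheta_x=\arccos(\gamma_x\lambda_x)$. The following are equivalent:*

1. *$\mathcal X$ is safe.*
2. *$W(\mathcal X)\le1$.*
3. *There is $c>0$ such that, for every $x\in\mathcal X$,*
$$1-\cos(\vartheta_x-\alpha_x)\ \le\ c\,m_x\ \le\ 1-\cos(\vartheta_x+\alpha_x). \tag{7}$$

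*For equal weights, the condition is $\max_x(\vartheta_x-\alpha_x)\le\min_x(\vartheta_x+\alpha_x)$.*

Both theorems are proved in Appendix A.1. There we also show that the same boundary holds when exact regression is replaced by small gradient steps. Lowering the critic's learning rate therefore does not help.

**Corollary 4.4.**

*(a) With equal weights, a constant discount $\gamma\in(0,1)$ and arbitrary $\lambda_t\in[0,1]$, the type set is safe if and only if $\gamma\le\sqrt3/2$.*

*(b) A compact type set with $\gamma_x=1$ and $\lambda_x<1$ is safe if and only if $m_x$ is proportional to $1-\lambda_x$.*

*(c) Suppose $\gamma\lambda\ge e^{-1/2}$ and $0<\rho_-\le\rho_+\le1$. Then $\mathcal X_{[\rho_-,\rho_+]}$ is safe if and only if*

$$\arccos\big((\gamma\lambda)^{\rho_+}\big)-\arccos\big(\gamma^{\rho_+}\big)\ \le\ \arccos\big((\gamma\lambda)^{\rho_-}\big)+\arccos\big(\gamma^{\rho_-}\big). \tag{8}$$

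Part (b) shows that, without discounting, the Preferential TD weights are the only safe weights determined by the incoming transition. Part (c) depends only on the range of the density, so it also applies to proxies other than entropy that can realize arbitrary sequences in that range.

### 4.3 Dependence on the Token Budget

Entropy has no positive floor, so we now allow all densities. Write $q(\rho)=\gamma^\rho(1-\lambda^\rho)$ and $g(\rho)=(\gamma\lambda)^\rho$, and let
$$\nu^2=\max_{0<\rho\le1}\frac{q(\rho)^2}{1-g(\rho)^2}.$$
The maximum exists because the ratio tends to zero as $\rho\to0$.

**Theorem 4.5 (Square-Root Law).** *For fixed $\gamma$ and $\lambda$,*

$$\frac\nu2\sqrt N-o(1)\ \le\ W_N(\mathcal X_{[0,1]})\ \le\ \frac14+\sqrt{\frac1{16}+\frac{\nu^2N}4}, \tag{9}$$

*where the lower bound is as $N\to\infty$ and the upper bound holds for every $N$.*

The proof is in Appendix A.2. Its construction gives growth of order $\sqrt N$ even when $\sum_t\rho_t$ stays bounded. A short information horizon therefore does not control the critic.

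### 4.4 Policy Collapse with a Realizable Critic

Zeng et al. analyze one logit gradient step on the surrogate at each state. With estimated advantages $\bar A(s,a)=\mathbb E[\hat A_t\mid s_t=s,a_t=a]$, this step is

$$z(s,a)\leftarrow z(s,a)+\beta\,\pi(a|s)\Big(\bar A(s,a)-\sum_b\pi(b|s)\bar A(s,b)\Big). \tag{10}$$

At iteration $k$, we recompute the densities from $\pi_k$ and apply (2) and (10) using $\pi_k$ and $V_k$. Density zero denotes a deterministic position.

**Theorem 4.6 (Collapse beyond the Threshold).** *Let $\gamma<1$, and let $\mathcal R\subseteq[0,1]$ satisfy $W(\mathcal X_{\mathcal R})>1$. For any $p_0\in(0,1)$, there are a task with binary rewards, an initial policy of accuracy $p_0$, and three fixed features such that the following hold for $V_0=0$ and every $\beta>0$.*

1. *All densities after the first token remain in $\mathcal R$, and $V^{\pi_k}\in\mathcal F$ for every $k$.*
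2. *The accuracy of $\pi_k$ tends to $0$.*
3. *If $\lambda^{\rho_t}$ is replaced by the constant $\lambda$, with everything else unchanged, the accuracy tends to $1$.*

Appendix A.2 gives the construction. Its densities after the first token never change, so the failure does not come from drift of the clock.

### 4.5 Reweighting the Critic Loss

The information-time measure gives $s_t$ the mass $\rho_t$, which suggests using $\rho_t$ as its loss weight. However, the coefficient with which (1) bootstraps from $s_t$ depends on $\rho_{t-1}$. This shift by one position decides stability.

**Proposition 4.7.**

*(a) Let the densities lie in a compact set $\mathcal R\subset(0,1]$. Among continuous positive weights $m(\rho_{t-1})$ on $s_t$, the choice $m=q$ minimizes the worst-case gain. It is safe, with*
$$W=\max_{\rho\in\mathcal R}\frac{q(\rho)}{1-g(\rho)}\le\frac{\log\lambda}{\log(\gamma\lambda)}.$$

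*(b) Suppose instead that $s_t$ has weight $\mu(\rho_t)$, for any function $\mu:(0,1]\to(0,\infty)$. For every $N\ge3$, some one-feature instance with $N$ tokens has gain at least $\frac12\gamma^2\lambda(1-\lambda)\sqrt{N-2}$.*

See Appendix A.2 for the proof.

## 5 Consequences at the Published Parameters

We now take $\gamma=0.999$ and $\lambda=0.99$, the defaults of Zeng et al., whose 4B and 8B models have a budget of 10k tokens. All numbers are evaluations of our formulas, detailed in Appendix A.3. We ran no training experiments.

**Admissible Clocks.** With $\rho_+=1$, condition (8) fails at $\rho_-=0.287$ and holds at $\rho_-=0.288$. A safe range containing $1$ therefore forces $\sum_t\rho_t>0.287\,T$. At 10,000 tokens, the terminal discount is then below $0.06$. Enforcing safety by a density floor brings back much of the attenuation that information time was designed to avoid.

**Worst-Case Gains.**

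| Clock and loss | Token budget | Worst-case gain |
|---|---|---|
| Token time, equal weights | any | at most $0.910$ |
| Information time, equal weights | $\le436$ | below $1$ |
| Information time, equal weights | $\ge750$ | above $1$ |
| Information time, equal weights | $1{,}000$ | in $[1.17,\,1.35]$ |
| Information time, equal weights | $10{,}000$ | in $[3.55,\,3.65]$ |
| Information time, positive densities, weights $q(\rho_{t-1})$ | any | at most $0.910$ |

**An Explicit Collapse.** Let the first token either end the response with reward $0$, or lead to $9{,}900$ further tokens and reward $1$. For $t\ge1$, set $\rho_t=1$ when $4900\le t<5000$ and $\rho_t=0$ otherwise. The true value $h_t$ exceeds $0.9$ along the whole correct branch. Take as features the indicator of the prompt and, on the correct branch, $h$ and

$$\psi_t=\begin{cases}0.8\,h_t,&1\le t\le4900,\\0,&4900<t\le5000,\\1,&t>5000.\end{cases}$$

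**Proposition 5.1.** *Run (2) and (10) on this task with equal weights, $V_0=0$, any $p_0\in(0,1)$ and any $\beta>0$. At every iteration $k\ge1$, the critic error on the correct branch is multiplied by a constant greater than $1.6$, and the accuracy strictly decreases. The accuracy tends to $0$.*

## 6 Conclusion

We have determined the worst-case stability region of on-policy linear critics with variable discounts and traces. In information time, the token budget disappears from the policy-improvement bound but returns in the equally weighted critic, at an exact square-root rate. Stability can be recovered by keeping the critic's trace parameter constant, or by weighting each state by its bootstrap coefficient. It remains open how often the features of trained language models align with the unstable directions, and where the boundary lies for nonlinear critics.

## A Mathematical Derivations

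### A.1 Proofs for the Stability Region

**Proof of Lemma 4.1.** Let $e$ be complex-valued, and apply (3) with $v_t=|e(s_t)|$. Since $K$ is nonnegative and $m_{t-1}v_t$ is determined by $s_t$,

$$|\langle e,Ke\rangle|\le\langle|e|,K|e|\rangle=\mathbb E\sum_{t<T}m_{t-1}v_tu_t\le\bar\omega\|e\|^2. \tag{11}$$

On the complexification of $\mathcal F$ we have $\langle e,\Pi Ke\rangle=\langle e,Ke\rangle$. So $M=\Pi K|_{\mathcal F}$ has numerical radius
$$r(M):=\max_{\|e\|=1}|\langle e,Me\rangle|\le\bar\omega.$$
Berger's power inequality states that $r(M^k)\le r(M)^k$ (Pearcy, 1966). Together with the standard bound $\|M^k\|\le2r(M^k)$ and (4), this proves the first claim.

For the converse, let every response have $T$ tokens, with type $x_t$ at position $t$. For an entropy clock, use two tokens, $\mathcal H_{\max}=\log2$, and a position-dependent coin of entropy $\rho_t\log2$. Use a constant reward and the single feature $\phi(s_t)=v_t$, where $v$ maximizes (5). Then $\Pi K\phi=\omega(\mathbf x)\phi$. ∎

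**Proof of Theorem 4.2.** The inner maximum in (6) is continuous in $\sigma$ and tends to infinity as $\sigma\to0$ or $\sigma\to\infty$. It therefore attains a minimum, which we call $w^*$.

*Step 1: A one-transition inequality.* For a type $x$, a number $w$ and $\sigma>0$, consider

$$\begin{aligned}Q_x(v,u)&=m(vu-wv^2)+\sigma(qv+gu)^2-\sigma u^2\\&=-(wm-\sigma q^2)v^2+(m+2\sigma qg)vu-\sigma(1-g^2)u^2.\end{aligned}$$

The coefficient of $u^2$ is negative. Hence $Q_x\le0$ everywhere if and only if
$$(m+2\sigma qg)^2\le4\sigma(1-g^2)(wm-\sigma q^2).$$
After expanding and dividing by $4\sigma m$, this becomes

$$\frac{\sigma q^2}m+qg+\frac m{4\sigma}\le w(1-g^2). \tag{12}$$

*Step 2: The upper bound.* Take $w=w^*$ and a minimizing $\sigma$, so that (12) holds for all types. Extend (3) to $t=-1$. Since $u_{T-1}=0$, telescoping gives

$$\sum_{t<T}m_{t-1}(v_tu_t-wv_t^2)=\sum_{t<T}Q_{x_{t-1}}(v_t,u_t)-\sigma u_{-1}^2\le0. \tag{13}$$

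By Lemma 4.1, $W\le w^*$. Also $W>0$, because some $q_x$ is positive.

*Step 3: The lower bound.* A *segment* consists of types $x_{-1},\dots,x_{n-2}$ and real pairs $(v_t,u_t)_{0\le t<n}$, with $n\ge1$, such that
$$u_{t-1}=q_{t-1}v_t+g_{t-1}u_t\qquad(1\le t<n).$$
Its *end value* is $u_{n-1}$, and its *score* is $\sum_{t<n}m_{t-1}(v_tu_t-Wv_t^2)$. Segments have three properties.

- A segment with end value $0$ has score at most $0$, by Lemma 4.1.
- Multiplying all pairs by $c\in\mathbb R$ multiplies the end value by $c$ and the score by $c^2$.
- A segment with end value $q_xv+g_xu$ can be extended by the type $x$ and the pair $(v,u)$.

Let $\sigma$ be the supremum of the scores of segments with end value $1$. The one-pair segment $(v_0,u_0)=(1/(2W),1)$ shows that $\sigma>0$. For a type with $q_x>0$, extending by the pair $(1/q_x,0)$ shows that $\sigma\le Wm_x/q_x^2<\infty$.

Now fix any $x\in\mathcal X$ and $v\in\mathbb R$. Scale a segment with end value $1$ by $q_xv+g_x$, and extend it by $x$ and $(v,1)$. The result again has end value $1$. Taking the supremum over the original segment gives

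$$\sigma(q_xv+g_x)^2+m_x(v-Wv^2)\le\sigma.$$

Thus $Q_x(v,1)\le0$ with $w=W$. By homogeneity and continuity, $Q_x\le0$ everywhere. Step 1 gives (12) for all types, so $w^*\le W$. ∎

**Proof of Theorem 4.3.** If $W>1$, Lemma 4.1 gives an instance on which distinct runs separate geometrically. So $\mathcal X$ is not safe.

If $W\le1$, choose $\sigma$ satisfying (12) with $w=1$ for all types. In particular, $\sigma q_x^2<m_x$. Given $v\ne0$, let $t$ be its last nonzero coordinate. Then $u_t=0$, and
$$Q_{x_{t-1}}(v_t,0)=(\sigma q_{t-1}^2-m_{t-1})v_t^2<0.$$
So (13) is strict, and $\omega(\mathbf x)<1$ for every sequence. An instance has finitely many responses, so $\bar\omega<1$. By Lemma 4.1, the affine iteration (4) converges. This proves that conditions 1 and 2 are equivalent.

For condition 3, put $c=1/(2\sigma)$ and $y=cm_x$. Since $q_x+g_x=\gamma_x$, inequality (12) with $w=1$ is equivalent to

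$$y^2-2(1-\gamma_xg_x)y+(\gamma_x-g_x)^2\le0.$$

The roots are
$$1-\gamma_xg_x\pm\sqrt{(1-\gamma_x^2)(1-g_x^2)}=1-\cos(\vartheta_x\pm\alpha_x),$$
which gives (7). The form for equal weights follows because $1-\cos$ is increasing on $[0,\pi]$ and $\min_x\vartheta_x>0$. ∎

**Gradient steps.** Write $V=\theta^\top\phi$ with linearly independent features. A gradient step on (2) is the expected TD($\lambda$) update
$$\theta\leftarrow\theta+\eta\,\mathbb E\sum_{t<T}m_{t-1}\hat A_t\phi(s_t).$$
Its linear part is $I-\eta C$, where $C_{ij}=\langle\phi_i,(I-K)\phi_j\rangle$. If $W\le1$, then $\bar\omega<1$, and (11) makes the symmetric part of $C$ positive definite. The update then converges for small $\eta$. If $W>1$, a one-feature instance has the multiplier $1+\eta(\omega(\mathbf x)-1)\|\phi\|^2>1$ for every $\eta>0$.

**Proof of Corollary 4.4.** (a) The angle $\alpha=\arccos\gamma$ is fixed, and $\vartheta$ ranges over $[\alpha,\pi/2]$. The criterion is $\pi/2-\alpha\le2\alpha$, that is, $\alpha\ge\pi/6$.

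(b) Here $\alpha_x=0$, so both endpoints in (7) equal $1-\lambda_x$.

(c) Let $F(z)=z^2/(e^{2z}-1)$, with $F(0)=0$. For $a\ge0$,
$$\frac d{d\rho}\arccos(e^{-a\rho})=\frac{\sqrt{F(a\rho)}}\rho.$$
The derivative $F'(z)$ has the sign of $1-e^{-2z}-z$, which is positive on $(0,1/2]$. Since $-\log\gamma<-\log(\gamma\lambda)\le1/2$, both $\vartheta-\alpha$ and $\vartheta+\alpha$ increase with $\rho\in(0,1]$. The criterion therefore reduces to (8). ∎

### A.2 Proofs for Information-Time Policy Optimization

**Proof of Theorem 4.5.**

*Step 1: The upper bound.* Let $w$ be the right side of (9), so that $w(w-\frac12)=\nu^2N/4$. Put $\sigma_t=t/(4w)$. We claim that for every type and every $0\le t<N$,

$$vu-wv^2\le\sigma_{t+1}u^2-\sigma_t(qv+gu)^2\qquad\text{for all }v,u. \tag{14}$$

The coefficient of $u^2$ on the right is $\sigma_t(1-g^2)+1/(4w)>0$. So it suffices to check the discriminant condition
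$$\big(\tfrac12+\sigma_tqg\big)^2\le(w-\sigma_tq^2)\Big(\sigma_t(1-g^2)+\frac1{4w}\Big).$$
This simplifies to
$$\sigma_t\big(qg+\sigma_{t+1}q^2\big)\le\sigma_tw(1-g^2).$$
It holds because $qg\le(1-g)g\le\frac12(1-g^2)$ and
$$\sigma_{t+1}q^2\le\frac{N\nu^2}{4w}(1-g^2)=\big(w-\tfrac12\big)(1-g^2).$$
Both estimates also hold at $\rho=0$.

Apply (14) to $(v_t,u_t)$ with type $x_{t-1}$, and sum over $t<T$. The right side telescopes to $\sigma_Tu_{T-1}^2-\sigma_0u_{-1}^2=0$. Hence $W_N\le w$.

*Step 2: The lower bound.* Write $N=L+B$ with $L,B\ge1$. Use density $0$ for $t<L-1$ and a fixed density $\rho>0$ afterwards. Let $q=q(\rho)$, $g=g(\rho)$, and
$$S=\sum_{j<B}g^{2j},\qquad d=\frac qS\sum_{j<B}j\,g^{2j-1}.$$
For $a^2+b^2=1$, define the unit vector
$$v_t=\frac a{\sqrt L}\quad(t<L),\qquad v_{L+j}=\frac{b\,g^j}{\sqrt S}\quad(0\le j<B).$$
Then $u_t=bq\sqrt S$ for $t<L$, and $\sum_tv_tu_t=ab\,q\sqrt{LS}+b^2d$. Maximizing over $(a,b)$ gives

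$$W_N\ge\tfrac12\Big(d+\sqrt{d^2+Lq^2S}\Big). \tag{15}$$

Choose $\rho$ attaining $\nu$, so that $q^2S=\nu^2(1-g^{2B})$. Taking $B=\lceil N^{1/4}\rceil$ proves the lower bound in (9). Keeping $B$ fixed gives order $\sqrt N$ with $\sum_t\rho_t\le B+1$. ∎

**Proof of Theorem 4.6.**

*Step 1: The task.* Use two tokens and $\mathcal H_{\max}=\log2$. At $s_0$, one token terminates with reward $0$. The other, chosen with probability $p$, leads to $n$ further tokens and reward $1$. The accuracy is thus $p$. At position $t\in\{1,\dots,n\}$, the policy is a coin of density $\rho_t\in\mathcal R$, and the true value is $h_t=\gamma^{\rho_t+\dots+\rho_n}$.

The features are the indicator of $s_0$ and two functions of position, $h$ and $f$, both zero at $s_0$. At positions $t\ge1$, both tokens have the same estimated advantage, so (10) leaves the policy there unchanged. This proves claim 1.

The regression at $s_0$ decouples from the rest, and all other positions have the same weight $p>0$. From now on, $K$ and $\Pi$ act on Euclidean $\mathbb R^n$, with $\Pi$ projecting onto $\operatorname{span}(f,h)$. By (4), the critic error on the correct branch is $e_k=-(\Pi K)^kh$.

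At $s_0$, the estimated advantage of the correct token minus that of the wrong token is

$$\Delta_k=q_0\big(h_1+e_k(1)\big)+g_0\big(h_1+(Ke_k)(1)\big). \tag{16}$$

Here $q_0,g_0\ge0$ depend on $k$, and $q_0+g_0\in[\gamma,1]$. The logit difference obeys
$$z_{k+1}=z_k+2\beta p_k(1-p_k)\Delta_k.$$
If $\Delta_k$ is eventually below a negative constant, then $z_k$ eventually decreases and cannot have a finite limit, so $p_k\to0$. Likewise, if $\Delta_k$ is eventually above a positive constant, then $p_k\to1$.

*Step 2: The densities and the feature $f$.* By Lemma 4.1, there are densities $\rho_1,\dots,\rho_L\in\mathcal R$ and a unit vector $f\in\mathbb R^L$ with $\omega:=\langle f,Kf\rangle>1$. Taking absolute values and perturbing, we may assume that all entries of $f$ are positive. Some $q_t$ with $t<L$ is positive, and every $g_t$ is positive. Hence $(Kf)(1)>0$.

Append $J$ positions of a fixed positive density $\bar\rho\in\mathcal R$, so that $n=L+J$. Extend $f$ by zero. Both $f$ and $Kf$ are supported on the first $L$ positions and do not depend on $J$. Below, $o(1)$ refers to $J\to\infty$.

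Backward induction in (3) gives
$$(Kh)_t=\big(1-\lambda^{\rho_t+\dots+\rho_{n-1}}\big)h_t.$$
On the first $L$ positions, $h\to0$ and $Kh=(1-o(1))h$. On the appended positions, read from the end, $h$ and $h-Kh$ are fixed decaying geometric sequences with positive terms. Therefore $\|h\|$ has a finite positive limit, and $\langle h,Kh\rangle/\|h\|^2\to b$ for some $b\in[0,1)$.

*Step 3: The unstable component.* Write $h=\ell(\varepsilon f+\hat h)$, where $\hat h$ is a unit vector orthogonal to $f$ and $\ell>0$. Then $\varepsilon>0$ and $\varepsilon\to0$. Step 2 gives $\langle f,Kh\rangle=\ell\varepsilon(1-o(1))$. In the basis $(f,\hat h)$, the matrix of $\Pi K$ is therefore

$$M=\begin{pmatrix}\omega&\varepsilon(1-\omega+o(1))\\o(1)&b+o(1)\end{pmatrix}.$$

For large $J$, its eigenvalues are real, with $\omega_+\to\omega$ and $\omega_-\to b$. An eigenvector for $\omega_+$ is $f'=f+o(1)\hat h$.

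Apply the spectral projector $(M-\omega_-I)/(\omega_+-\omega_-)$ to $(\varepsilon,1)^\top$. The first coordinate of the result is
$$\frac{\varepsilon(1-b+o(1))}{\omega_+-\omega_-}>0.$$
Since $\|\hat h\|_\infty\le1$ and the rows of $K$ sum to at most one, $f'(1)$ and $(Kf')(1)$ are positive for large $J$. Fix such a $J$, with $\omega_+>1>|\omega_-|$. Then, for some $c>0$,
$$e_k=-c\,\omega_+^kf'+O(1)\qquad(k\to\infty).$$
By (16), $\Delta_k\to-\infty$. This proves claim 2.

*Step 4: Constant trace decay.* Let $(Pv)_t=\gamma^{\rho_t}v_{t+1}$, with $v_{n+1}=0$. With constant $\lambda$, we have $K=(1-\lambda)\sum_{j=1}^{n-1}\lambda^{j-1}P^j$. Since $\|P\|\le1$, it follows that $\|K\|\le1-\lambda^{n-1}<1$. Thus $e_k\to0$, and eventually $\Delta_k\ge\gamma h_1/2$. This proves claim 3. ∎

**Proof of Proposition 4.7.** (a) By the AM–GM inequality, every fraction in (6) is at least $q/(1-g)$. Equality holds for all types when $m=q$ and $\sigma=1/2$. With $a=-\log\gamma$ and $b=-\log\lambda$,

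$$q(\rho)=e^{-a\rho}\int_0^\rho be^{-bz}\,dz\le\int_0^\rho be^{-(a+b)z}\,dz=\frac b{a+b}\big(1-g(\rho)\big). \tag{17}$$

Safety follows from Theorem 4.3.

(b) Let $L=N-2$. Use density $1$ at position $L$ and density $1/L$ elsewhere. Take the feature $v_t=1$ for $t<L$, $v_L=0$, and $v_{L+1}=\sqrt L$. Every position in its support has weight $\mu(1/L)$, so the gain equals $\sum_tv_tu_t/(2L)$. For $t<L$,
$$u_t\ge g(1/L)^L\,q(1)\sqrt L=\gamma^2\lambda(1-\lambda)\sqrt L.$$
The remaining terms are nonnegative, and the bound follows. ∎

### A.3 Calculations at the Published Parameters

**Density floor.** At $\rho_+=1$, the left side of (8) is approximately $0.10367$. The right side is approximately $0.10357$ at $\rho_-=0.287$ and $0.10375$ at $\rho_-=0.288$.

**Gains.** We have $\log\lambda/\log(\gamma\lambda)<0.910$. By (17),
$$\nu^2\le0.910\cdot\frac{1-\lambda}{1+\gamma\lambda}<0.00458.$$
Substituting this in (9) gives the upper bounds. For the lower bounds, use (15) with $\rho=1$ and $B=250$, for which $d>0.4418$ and $q^2S>0.004547$.

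**Proof of Proposition 5.1.** Step 1 of the proof of Theorem 4.6 applies, with $\psi$ in place of $f$. The operator $K$ reads only positions $4901,\dots,5000$, so $K\psi=0$. Moreover, $Kh=(1-\lambda^{100})h$ on the first $4900$ positions, $Kh\ge0$ on the next $100$, and $Kh=0$ afterwards.

Let $h'=h-\langle h,\psi\rangle\psi/\|\psi\|^2$, and put
$$a=4900\gamma^{200},\qquad D=\frac{4900\,a}{0.64\,a+4900}\in(2632,2633).$$
Direct computation gives $h'=0.2(D/a)h$ on the first $4900$ positions and $h'=h$ on the next $100$. It also gives $\|h'\|^2=0.04D+\sum_{t=4901}^{5000}h_t^2$. Hence

$$\omega:=\frac{\langle h',Kh\rangle}{\|h'\|^2}\ge\frac{0.2\,D\,(1-\lambda^{100})}{0.04\,D+100}>1.6.$$

We have $\Pi Kh=\omega h'+c\,\psi$ with $c=\langle\psi,Kh\rangle/\|\psi\|^2>0$. Its first entry is positive, and $K\Pi Kh=\omega Kh$. So for $k\ge1$,
$$e_k=-\omega^{k-1}\Pi Kh,\qquad e_k(1)<0,\qquad Ke_k=-\omega^kKh.$$
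Substituting in (16) and using $g_0\ge\lambda\gamma^{\rho_0}$ gives
$$\Delta_k\le\gamma^{\rho_0}h_1\big(1-\lambda(1-\lambda^{100})\,\omega^k\big).$$
Since $1-\lambda^{100}>0.633$ and $0.99\cdot0.633\cdot1.6>1$, this bound is negative for every $k\ge1$ and tends to $-\infty$. Hence the accuracy strictly decreases from $k=1$ onward and tends to $0$. ∎
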